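\documentclass[acmsmall,nonacm]{acmart}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\WF}{\mathrm{WF}}
\newcommand{\CAP}{\mathrm{CAP}}

\begin{document}

\title{Short Proofs of the CDR Rule and of the Optimality of SmartFill}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Parallel jobs that share a divisible resource force a scheduler to trade priority for short jobs against diminishing returns. Li, Ju, Eryilmaz and Shroff studied this trade-off for weighted completion time. In their model all jobs are present at time zero, they share an increasing, differentiable, strictly concave speedup function, and their positive weights favor small jobs. Their main result is the \emph{Consistent Derivative Ratio (CDR) Rule}, from which they derive the optimal \emph{SmartFill} algorithm.

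In this paper, we give simpler, self-contained proofs of both results in the same model. The CDR Rule takes one paragraph with no error terms, because a violation allows \emph{both} jobs involved to finish earlier. The optimality of SmartFill (with a misprinted maximum read as a minimum) follows from one midpoint inequality and the rearrangement inequality, applied to a known system of prices. The completion order, the constancy of allocations between departures and the CDR constants all come from the equality case, so none of them has to be established in advance.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many cloud and edge workloads, including the training of learning models, can run on any number of processors. The rate at which such a job progresses is given by a \emph{speedup function} $s$, which is usually concave. Concavity rewards an even split of the processors, whereas completion times reward serving short jobs first.

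Berg, Vesilo and Harchol-Balter~\cite{berg} found the optimal compromise, heSRPT, for $s(\theta)=\theta^p$ with $0<p<1$. Li, Ju, Eryilmaz and Shroff~\cite{li} treated general strictly concave $s$. Their main result, the CDR Rule, says that two jobs served together by an optimal schedule keep a fixed ratio of marginal speedups. Their proof helps one job while leaving the other unchanged to first order. It therefore needs four expansions with remainders and a comparison of their effects on two completion times. To reach SmartFill, they add a version of the rule for waiting jobs, an induction that reconciles the pairwise ratios, and a sketched induction on the optimal cost. They also import two theorems of~\cite{berg}, one of which fixes the completion order by a long interchange argument.

A second line of work assigns prices to the jobs. For unit weights and symmetric capacity regions, Aalto \emph{et al.}~\cite{aalto11} gave a recursion of the SmartFill type and showed that it is optimal when its coefficients increase. They later treated the regions generated by i.i.d.\ wireless channels~\cite{aalto12}. Closest to this paper, J\"ager, Lindermayr and Zondervan~\cite[Section 2.1]{jlz} construct prices for each completion order. For rate polytopes with submodular support functions, they show that the optimal cost is the minimum of the resulting $M!$ linear functions of the $M$ job sizes. That formula does not itself say which order is best. A fixed-price property of optimal polytope schedules, analogous to the CDR Rule, is proved by linear programming in~\cite[Proposition 52]{monotone}.

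In this paper, we work in the model of~\cite{li}, restated in Section~\ref{sec:model}, and make two simplifications.

First, we prove the CDR Rule in one paragraph. We keep the two-window exchange of~\cite{li}, but choose its exchange rate so that both jobs gain strictly. No loss has to be weighed against a gain, and so nothing has to be estimated. The same proof covers the heterogeneous, time-varying form of the rule.

Second, we solve the scheduling problem without any prior knowledge of optimal schedules, not even their existence. The prices, and the device of integrating their defining inequality over time, are those of~\cite{jlz}. Matching sorted job sizes with positional coefficients is classical~\cite{conway}. The step we add is a midpoint inequality (Lemma~\ref{lem:mono}), which shows that the prices increase when the weights favor small jobs. One price vector then bounds all $M!$ completion orders at once. This removes both the interchange argument of~\cite{berg} and the submodularity theory of~\cite{jlz}.

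Apart from elementary calculus, the only result we use without proof is the rearrangement inequality. We do not revisit the experiments of~\cite{li} or its closed forms for regular speedup functions.

\section{System Model and Problem Statement}\label{sec:model}

At time $0$ there are $M$ jobs, whose sizes and weights satisfy
\[
x_1\ge x_2\ge\cdots\ge x_M>0,\qquad 0<w_1\le w_2\le\cdots\le w_M .
\]
We write $W_k=w_1+\cdots+w_k$ and $W_0=0$. The jobs share $B>0$ units of a resource, and a job holding $\theta$ units is served at rate $s(\theta)$.

The function $s$ is continuous, strictly increasing, strictly concave and differentiable on $[0,B]$, with $s(0)=0$. Derivatives at the endpoints are one-sided, and we allow $s'(0)=\infty$ and $s'(B)=0$. Thus $s'$ is strictly decreasing, and it is finite and positive on $(0,B)$.

A \emph{schedule} consists of right-continuous allocations $\theta_i(t)\ge0$, $t\ge0$, and finite completion times $T_i$ such that
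\[
\sum_{i=1}^M\theta_i(t)\le B,\qquad
\int_0^{T_i}s(\theta_i(t))\,dt=x_i,\qquad
\theta_i(t)=0\ \text{ for } t\ge T_i .
\]
The problem is
\[
\text{OPT:}\quad \text{minimize } J=\sum_{i=1}^M w_iT_i \text{ over all schedules.}
\]
A star marks the allocations and completion times of an optimal schedule.

Section~\ref{sec:cdr} proves the CDR Rule. Section~\ref{sec:wf} records the standard facts about allocating the resource at a single instant. Section~\ref{sec:sf} solves OPT and does not depend on Section~\ref{sec:cdr}. Examples and the general form of the rule follow in Sections~\ref{sec:ex} and~\ref{sec:general}.

\section{Consistent Derivative Ratio Rule}\label{sec:cdr}

We begin with the main result of~\cite{li}, which is Theorem 1 there.

\begin{thm}[CDR Rule]\label{thm:cdr}
In an optimal schedule, for any two jobs $i$ and $j$, the ratio $s'(\theta_i^*(t))/s'(\theta_j^*(t))$ has the same value $c_{i,j}$ at all times $t$ at which both allocations are positive.
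\end{thm}

\begin{proof}
Let $i\ne j$, and let $t_1,t_2$ be two such times. The four allocations lie in $(0,B)$, so $p_l=s'(\theta_i^*(t_l))$ and $q_l=s'(\theta_j^*(t_l))$ are finite and positive for $l=1,2$. Suppose that $p_1/q_1>p_2/q_2$, and choose $\rho$ with
\[
q_1/q_2<\rho<p_1/p_2 .
\]
Move $\varepsilon$ units from $j$ to $i$ at time $t_1$, and $\rho\varepsilon$ units from $i$ to $j$ at time $t_2$. For each job, consider the sum of its service rates at the two times. The derivatives of these sums at $\varepsilon=0$ are
\[
p_1-\rho p_2>0\quad\text{for job } i,\qquad \rho q_2-q_1>0\quad\text{for job } j .
\]
So we can fix $\varepsilon>0$ for which both sums strictly increase and the four allocations stay positive. By right-continuity, these strict inequalities persist at the times $t_1+\tau$ and $t_2+\tau$ for all $\tau$ in some interval $[0,\delta)$. Take $\delta$ so small that the two windows are disjoint and end before $\min\{T_i^*,T_j^*\}$, and make the exchange for every such $\tau$. The budget is respected, and each of the two jobs now receives more than its size by its old completion time. Stop each of them once it has received its size. Both finish strictly earlier and no other job is affected, which contradicts optimality.
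\end{proof}

The exchange in~\cite{li} is the endpoint $\rho=p_1/p_2$. There job $i$ may lose a little service, and the resulting delay must be bounded. Any interior value of $\rho$ avoids this. It also lets us fix $\varepsilon$ before $\delta$, so no integral has to be expanded.

\section{General Water-Filling}\label{sec:wf}

In this section time plays no role. We maximize a priced sum of service rates, as in classical water-filling~\cite{tse}, and relate this to the allocation problem of~\cite{li}.

\subsection{Allocation under Fixed Prices}

For $0\le b\le B$, let $\Delta_k(b)$ be the set of nonnegative vectors $(\theta_1,\dots,\theta_k)$ whose sum is at most $b$. Given prices $v=(v_1,\dots,v_k)$, the \emph{value} of $\theta$ is $\sum_i v_is(\theta_i)$. The next lemma is the usual first-order description of the best allocation.

\begin{lem}\label{lem:wf}
For positive prices $v$, the value has a unique maximizer $\WF(b;v)$ on $\Delta_k(b)$. It is the only nonnegative vector $\theta$ with sum $b$ such that
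\begin{equation}\label{eq:kkt}
v_is'(\theta_i)\ge v_js'(\theta_j)\quad\text{for all } i,j \text{ with } \theta_i>0 .
\end{equation}
If $v_i\le v_j$, then $\theta_i\le\theta_j$. If $v_i<v_j$ and $\theta_i>0$, then $\theta_i<\theta_j$.
\end{lem}

\begin{proof}
A maximizer exists by compactness, and it has sum $b$ because $s$ is strictly increasing. It satisfies \eqref{eq:kkt}, since otherwise a small transfer from $i$ to $j$ would raise the value. If two different vectors $\theta,\eta$ had these properties, then $\theta_i>\eta_i$ and $\theta_j<\eta_j$ for some $i,j$. This gives the contradiction
\[
v_is'(\theta_i)\ge v_js'(\theta_j)>v_js'(\eta_j)\ge v_is'(\eta_i)>v_is'(\theta_i).
\]
For the last two claims we may assume $\theta_i>0$ and $j\ne i$. Then $\theta_j<B$, and \eqref{eq:kkt} gives $0<s'(\theta_j)\le (v_i/v_j)s'(\theta_i)$. Both claims follow because $s'$ is strictly decreasing.
\end{proof}

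\subsection{The Constrained Allocation Problem}

This subsection is needed only to match the notation of~\cite{li} in Section~\ref{sec:match}. Given $c_1\ge\cdots\ge c_k>0$, the Constrained Allocation Problem (CAP) asks for $0\le\theta_1\le\cdots\le\theta_k$ with sum $b$ such that, for $i<j$,
\[
\frac{s'(\theta_j)}{s'(\theta_i)}=\frac{c_j}{c_i}\ \text{ if }\theta_i>0,
\qquad
\frac{s'(\theta_j)}{s'(0)}\ge\frac{c_j}{c_i}\ \text{ if }\theta_j>\theta_i=0 .
\]
For an ordered vector, these conditions are exactly \eqref{eq:kkt} with $v_i=1/c_i$. By Lemma~\ref{lem:wf}, CAP therefore has the unique solution
\begin{equation}\label{eq:cap}
\CAP(b;c)=\WF(b;1/c_1,\dots,1/c_k).
\end{equation}
The General Water-Filling algorithm of~\cite{li} is the Lagrangian method for this maximization. It maximizes each $v_is(\theta_i)-\lambda\theta_i$ over $[0,b]$ and adjusts $\lambda$ until the allocations sum to $b$.

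\section{SmartFill Algorithm}\label{sec:sf}

We now construct the prices, show that they increase, and deduce the optimal schedule. We then check that SmartFill computes this schedule.

\subsection{Preliminary Results}

As in~\cite[Section 2.1.3]{jlz}, choose positive prices $a_1,\dots,a_M$ one at a time so that
\[
\max_{\theta\in\Delta_k(B)}\ \sum_{i=1}^k a_is(\theta_i)=W_k .
\]
This is possible because the left side is continuous in $a_k$, equals $W_{k-1}<W_k$ at $a_k=0$, and is at least $a_ks(B)$. Let $\theta^k=\WF(B;a_1,\dots,a_k)$. Then
\begin{equation}\label{eq:price}
\sum_{i=1}^k a_is(\theta_i)\le W_k\quad\text{on }\Delta_k(B),\quad\text{with equality exactly at }\theta=\theta^k .
\end{equation}
We have $\theta^k_k>0$, since otherwise the value of $\theta^k$ would be at most $W_{k-1}$. Neither $a_k$ nor $\theta^k$ depends on the job sizes.

The following lemma is the key step. It averages the best allocations for $k-1$ and $k+1$ jobs to obtain an allocation for $k$ jobs.

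\begin{lem}\label{lem:mono}
The prices satisfy $a_1<a_2<\cdots<a_M$.
\end{lem}

\begin{proof}
For $1\le k<M$, define $\eta\in\Delta_k(B)$ by
\[
\eta_i=\tfrac12\big(\theta_i^{k-1}+\theta_i^{k+1}\big)\ \text{ for } i<k,\qquad
\eta_k=\tfrac12\big(\theta_k^{k+1}+\theta_{k+1}^{k+1}\big).
\]
By \eqref{eq:price} and the concavity of $s$,
\[
2W_k\ \ge\ 2\sum_{i=1}^k a_is(\eta_i)\ \ge\ W_{k-1}+W_{k+1}-(a_{k+1}-a_k)\,s(\theta_{k+1}^{k+1}).
\]
If $k=1$, the first inequality is strict because $\eta_1=B/2\ne\theta_1^1$. If $k\ge2$, the second is strict by strict concavity, because $\sum_{i<k}\theta_i^{k-1}=B>\sum_{i<k}\theta_i^{k+1}$. Hence
$(a_{k+1}-a_k)\,s(\theta_{k+1}^{k+1})>w_{k+1}-w_k\ge0$.
\end{proof}

\subsection{The Optimal Schedule}

Let $\mathcal S$ be the schedule with phases $k=M,M-1,\dots,1$, where phase $k$ gives the allocation $\theta^k$ to jobs $1,\dots,k$ until job $k$ completes.

We use the \emph{rearrangement inequality}~\cite[Section 10.2]{hlp} in the following form. If $u_1\le\cdots\le u_M$ and $y_1\ge\cdots\ge y_M$, then $\sum_iu_iy_{\pi(i)}\ge\sum_iu_iy_i$ for every permutation $\pi$. If the $u_i$ are distinct, equality forces $y_{\pi(i)}=y_i$ for all $i$.

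\begin{thm}\label{thm:opt}
In the model of Section~\ref{sec:model}, $\mathcal S$ completes the jobs at distinct times in the order $M,\dots,1$. It solves OPT, and the optimal cost is
\[
J^*=\sum_{i=1}^M a_ix_i .
\]
Every optimal schedule equals $\mathcal S$ up to a relabeling of jobs of equal size.
\end{thm}

\begin{proof}
\emph{Feasibility.} Lemmas~\ref{lem:wf} and~\ref{lem:mono} give $\theta_1^k\le\cdots\le\theta_{k-1}^k<\theta_k^k$. So in phase $k$ the remaining sizes stay non-increasing in the job index, and job $k$ finishes strictly before jobs $1,\dots,k-1$.

\emph{Optimality.} Take any schedule, and choose $\pi$ with $T_{\pi(1)}\ge\cdots\ge T_{\pi(M)}$. Let $m(t)$ count the jobs with $T_i>t$; these are $\pi(1),\dots,\pi(m(t))$. Then
\begin{equation}\label{eq:chain}
\begin{aligned}
J\ \ge\ \sum_{i=1}^M w_iT_{\pi(i)}
&=\int_0^\infty W_{m(t)}\,dt\\
&\ge\int_0^\infty\sum_{i=1}^{m(t)}a_is\big(\theta_{\pi(i)}(t)\big)\,dt
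=\sum_{i=1}^M a_ix_{\pi(i)}\ \ge\ \sum_{i=1}^M a_ix_i .
\end{aligned}
\end{equation}
The middle inequality is \eqref{eq:price}. The outer two are rearrangement inequalities, the last of them by Lemma~\ref{lem:mono}. For $\mathcal S$, the permutation $\pi$ is the identity and all three are equalities.

\emph{Uniqueness.} Any optimal schedule also gives equality throughout \eqref{eq:chain}. The last equality forces $x_{\pi(i)}=x_i$, so after relabeling jobs of equal size we may take $\pi$ to be the identity. The two integrands are right-continuous, so they agree at every $t$. By \eqref{eq:price}, the allocation is $\theta^k$ whenever $m(t)=k$. The lengths $\tau_k$ of these phases solve the triangular system $x_i=\sum_{k\ge i}s(\theta_i^k)\tau_k$, whose diagonal is positive. They are therefore the phase lengths of $\mathcal S$.
\end{proof}

Lemma~\ref{lem:mono} and Theorem~\ref{thm:opt} contain Propositions 7--9 of~\cite{li}. They also give a second proof of the CDR Rule, with explicit constants.

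\begin{cor}\label{cor:cdr}
Label the jobs of an optimal schedule as in Theorem~\ref{thm:opt}. If $\theta_i^*(t)>0$ and $t<T_j^*$, then
\[
\frac{s'(\theta_i^*(t))}{s'(\theta_j^*(t))}\ge\frac{a_j}{a_i},
\]
with equality if $\theta_j^*(t)>0$.
\end{cor}

\begin{proof}
The allocation at time $t$ is $\theta^{m(t)}$, which satisfies \eqref{eq:kkt} with $v=a$.
\end{proof}

The equality gives Theorem 1 and Corollary 2.1 of~\cite{li}, with $c_i=1/a_i$. The inequality for a waiting job $j$ is Theorem 2 there.

\subsection{Agreement with the Published Algorithm}\label{sec:match}

SmartFill~\cite[Algorithm 2]{li} is phrased in terms of CAP. It starts from $\theta_1^1=B$, $a_1=w_1/s(B)$ and $c_1=1$. At step $k=1,\dots,M-1$, it finds the $\mu\in(0,B]$ that minimizes
\[
F(\mu)=\frac{W_{k+1}-\sum_{i=1}^k a_i\,s\big(\CAP_i(B-\mu;c_1,\dots,c_k)\big)}{s(\mu)},
\]
and sets
\[
\theta^{k+1}=\big(\CAP(B-\mu;c_1,\dots,c_k),\,\mu\big),\qquad
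a_{k+1}=F(\mu),\qquad
c_{k+1}=\frac{s'(\theta_{k+1}^{k+1})}{s'(\theta_k^{k+1})}\,c_k .
\]
In~\cite{li} the choice of $\mu$ is printed with $\arg\max$. This must be a misprint: the numerator of $F$ is at least $w_{k+1}$ by \eqref{eq:price}, so $F(\mu)\to\infty$ as $\mu\downarrow0$.

The only point that needs care is that the $c_i$ computed here need not be proportional to $1/a_i$ when some job waits.

\begin{prop}\label{prop:match}
SmartFill computes the prices $a_k$ and the allocations $\theta^k$ of \eqref{eq:price}. It therefore solves OPT.
\end{prop}

\begin{proof}
Let $\gamma=s'(B)/s'(0)\in[0,1)$. We use induction on $k$, with the additional claim that
\begin{equation}\label{eq:c}
c_{l+1}/c_l=\max\{a_l/a_{l+1},\,\gamma\}\quad\text{for } 1\le l<k .
\end{equation}
The case $k=1$ is immediate. Assume the claims for $k$.

We first show that the increasing price vectors $a=(a_i)_{i\le k}$ and $(1/c_i)_{i\le k}$ have the same maximizer for every budget $b\le B$. Let $l<k$ be the largest index with $a_l/a_{l+1}\le\gamma$, or $l=0$ if there is none. For either price vector $v$ and any $i\le l$, we have $v_i/v_{l+1}\le\gamma$. So $\theta_i>0$ would give
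\[
v_is'(\theta_i)<v_is'(0)\le v_{l+1}s'(B)\le v_{l+1}s'(\theta_{l+1}),
\]
contrary to \eqref{eq:kkt}. Both maximizers thus vanish on jobs $1,\dots,l$, and on the other jobs the two price vectors are proportional. By \eqref{eq:cap}, $\CAP(b;c)=\WF(b;a)$.

Now apply \eqref{eq:price} for $k+1$ jobs to $(\WF(B-\mu;a),\mu)$. It gives $F(\mu)\ge a_{k+1}$, with equality exactly when this vector is $\theta^{k+1}$. Equality does occur at $\mu=\theta_{k+1}^{k+1}$, since the first $k$ entries of $\theta^{k+1}$ maximize the value for their own budget. Hence the step returns $\theta^{k+1}$ and $a_{k+1}$.

It remains to extend \eqref{eq:c}. If $\theta_k^{k+1}>0$, then \eqref{eq:kkt} gives $c_{k+1}/c_k=a_k/a_{k+1}$, and this ratio of two values of $s'$ is at least $\gamma$. Otherwise $\theta^{k+1}=(0,\dots,0,B)$, so $c_{k+1}/c_k=\gamma$, and \eqref{eq:kkt} gives $\gamma\ge a_k/a_{k+1}$.
\end{proof}

\section{Examples}\label{sec:ex}

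\subsection{Special Case: $s(\theta)=\theta^p$}

Let $0<p<1$ and $q=1/(1-p)$. By H\"older's inequality, the largest value for $k$ jobs is $B^p(\sum_{i\le k}a_i^q)^{1/q}$, attained with $\theta_i$ proportional to $a_i^q$. Equating it with $W_k$ gives
\[
a_k=B^{-p}\big(W_k^q-W_{k-1}^q\big)^{1/q},\qquad
\theta_i^k=B\,\frac{W_i^q-W_{i-1}^q}{W_k^q}.
\]
Theorem~\ref{thm:opt} thus recovers the heSRPT allocation and its cost~\cite[Theorems 5 and 6]{berg}.

\subsection{A Job That Waits}

Let $s(\theta)=\ln(1+\theta)$, $B<1$, $M=2$ and $w_1=w_2=1$. For the prices $a_1=1/s(B)$ and $a_2=2/s(B)$, the allocation $(0,B)$ satisfies \eqref{eq:kkt} and has value $W_2$. So $\theta^2=(0,B)$, and the larger job waits. Here SmartFill sets $c_2/c_1=1/(1+B)>a_1/a_2$, which shows why the maximum appears in \eqref{eq:c}.

\section{Discussion: The General Problem}\label{sec:general}

Section 7 of~\cite{li} also states the CDR Rule in a wider model. The budget is $B(t)$, job $i$ has its own speedup function $s_i(\theta,t)$, and the objective is strictly increasing in each completion time. For fixed $t$, each $s_i(\cdot,t)$ satisfies the assumptions of Section~\ref{sec:model}. The functions $B(t)$ and $s_i(\theta,t)$ are right-continuous in $t$. We write $s_i'$ for the derivative in $\theta$.

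\begin{thm}\label{thm:general}
In an optimal schedule for this model, $s_i'(\theta_i^*(t),t)/s_j'(\theta_j^*(t),t)$ has the same value at all times $t$ at which both allocations are positive.
\end{thm}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:cdr} with $p_l=s_i'(\theta_i^*(t_l),t_l)$ and $q_l=s_j'(\theta_j^*(t_l),t_l)$. The only new point is that $s_i(\theta(t),t)$ must be right-continuous at $t_0$ whenever $\theta$ is right-continuous and $0<\theta(t_0)<B(t_0)$. For small $\xi>0$ and $t$ just above $t_0$, monotonicity gives
\[
s_i(\theta(t_0)-\xi,t)\le s_i(\theta(t),t)\le s_i(\theta(t_0)+\xi,t).
\]
Letting $t\downarrow t_0$ and then $\xi\downarrow0$ proves this.
\end{proof}

The proof of Theorem~\ref{thm:opt} does not extend to this model. It attaches prices to positions in the completion order, which relies on a common speedup function and a constant budget.

\section{Conclusion}

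We gave short proofs of the CDR Rule and of the optimality of SmartFill under the assumptions of~\cite{li}. The rule holds because unequal derivative ratios permit an exchange that helps both jobs. SmartFill is optimal because its prices increase, so that the single chain \eqref{eq:chain} bounds every schedule, whatever its completion order. The structure of all optimal schedules is the equality case of that chain.

\end{document}
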